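# Optimal residual scaling and Shannon's limit in wide random ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling $\rho$ of the residual branch is commonly chosen by a proxy for signal propagation, such as the response function. We determine the signal that actually arrives: the mutual information between the input and a noisy output, and the smallest error with which the input can be reconstructed. We treat networks with Gaussian weights, a sigmoidal activation and inputs uniform on a high-dimensional sphere. Both quantities follow from one scalar action once the width $N$ is a sufficiently large multiple of the input dimension. The multiple is independent of the depth $L$ and of $\rho$, for all $\rho\le1$ with $\rho^2L\le e^N$. At strong noise, maximizing the response function is asymptotically optimal. At weak noise, with $\beta>1$ outputs per input dimension, the optimum instead lies at a discontinuous transition, where $\rho\sqrt L$ is proportional to the logarithm of the signal-to-noise ratio. Beyond it reconstruction fails, although the mutual information stays maximal. Without residual biases, the error at this optimum asymptotically exceeds Shannon's bound for arbitrary encoders only by the factor $e^{-1}(1-1/\beta)^{-\beta}$, which is below $1.48$ for $\beta\ge2$. No architecture with a concentrating kernel and a Gaussian readout achieves a smaller factor.

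## I. INTRODUCTION

Skip connections make very deep networks trainable [1], and damping the residual branch by a factor $\rho$ stabilizes them further [2]. For a residual network (ResNet) of depth $L$, theory recommends $\rho\propto1/\sqrt L$, because this choice keeps signals and gradients of order one [3,4].

Fischer, Dahmen and Helias [5] asked which scaling is *optimal* for signal propagation. They computed the response of the output kernel to a change of the input kernel and found numerically that it has a single maximum in $\rho$. They located this maximum by an approximate argument and attributed the decline beyond it to information being lost in the saturation of the activation function.

Like other criteria in the theory of signal propagation [6,7], the response function describes the geometry of a pair of inputs. It does not by itself say how much of an input can be recovered from the output. Nor does it say whether a well-tuned network transmits its input well on an absolute scale.

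We address both questions by treating the network as the encoder of a noisy channel. All results concern untrained networks with Gaussian weights, a sigmoidal activation and spherical inputs of large dimension. The width must be a large enough multiple of the input dimension, and we assume $\rho\le1$ and $\rho^2L\le e^N$. In this setting we prove the following.

- The mutual information and the optimal reconstruction error are given by the minimum and the minimizers of an explicit scalar action. This holds uniformly in $L$ and $\rho$, including depths far above the width (Theorem 1). At every noise level, an optimal scaling is $O(1/\sqrt L)$ (Corollary 1).
- At strong noise, the recoverable signal is proportional to the response function, which justifies the criterion of [5]. For the error function without biases, we obtain the optimum at large depth in closed form (Theorem 2).
- At weak noise, with more outputs than inputs, a different mechanism sets the optimum. The error falls exponentially in $\rho\sqrt L$ up to an explicit threshold and then jumps to its trivial value, with no loss of mutual information (Theorem 3).
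- At this threshold, a ResNet without residual biases comes within an explicit constant factor of the best possible encoder. The constant is asymptotically optimal among architectures with a concentrating kernel and a Gaussian readout (Theorem 4).

Section II introduces the model and the action. Section III determines the optimal scaling. The appendices contain the proofs of three supporting results.

## II. INFORMATION THEORY OF RESIDUAL NETWORKS

We use the architecture of [5] and add noise to its output:

$$
\begin{aligned}
h^{(0)}&=W^{\rm in}x+b^{\rm in},\\
h^{(l)}&=h^{(l-1)}+\rho\,[W^{(l)}\phi(h^{(l-1)})+b^{(l)}],\qquad l=1,\dots,L,\\
y&=W^{\rm out}\phi(h^{(L)})+b^{\rm out}+\sqrt\Delta\,z .
\end{aligned}\tag{1}
$$

The input $x$ has the uniform law $\pi$ on the sphere of radius $\sqrt d$ in $\mathbb R^d$. The hidden layers have width $N$, the output has dimension $\lfloor\beta d\rfloor$, and $z$ is standard Gaussian.

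The parameters $\theta$ are independent centered Gaussians. The weights have variances $\sigma_{w,\rm in}^2/d$, $\sigma_w^2/N$ and $\sigma_{w,\rm out}^2/N$, all positive. The biases have variances $\sigma_{b,\rm in}^2$, $\sigma_b^2$ and $\sigma_{b,\rm out}^2$, which may vanish. The signal-to-noise ratio is $s=\sigma_{w,\rm out}^2/\Delta$.

The activation $\phi\in C^2$ is odd and concave on $[0,\infty)$, with $\phi'>0$ and $\phi(\infty)=1$. Both $\phi'$ and $\phi''$ decay at least exponentially. This covers erf and tanh.

We measure signal propagation by the mutual information and the minimum mean squared error,

$$
i=\frac1d\,I(x;y\mid\theta),\qquad {\rm mmse}=\frac1d\,\mathbb E\,\big|x-\mathbb E[x\mid y,\theta]\big|^2 .\tag{2}
$$

An observer who ignores $y$ has error $1$.

Put $\tau=\rho^2L$. A pair $(L,\rho)$ is *admissible* if $0\le\rho\le1$ and $\tau\le e^N$. An *optimal scaling* $\rho^*$ minimizes mmse among admissible scalings at given $L$.

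We say that a statement holds *for large networks* if there is a $\Lambda$ such that it holds for all $d\ge\Lambda$, all $N\ge\Lambda d$ and all admissible $(L,\rho)$. Here $\Lambda$ may depend on $\phi$, the variances, $\beta$, $s$ and the stated tolerance. Neither $\Lambda$ nor the positive constants $c,C$ ever depend on $L$ or $\rho$.

### A. Kernels and response function

Let $\Phi(x)=\phi(h^{(L)}(x))/\sqrt N$. For two inputs, define the input and feature distances

$$
\hat D=\frac{|x-x'|^2}{2d}\in[0,2],\qquad \hat G=\frac12|\Phi(x)-\Phi(x')|^2 .
$$

Let $h,h'$ be centered Gaussians with variance $K$ and covariance $K-R$. Set

$$
V(K)=\mathbb E\,\phi(h)^2,\qquad g(K,R)=\tfrac12\mathbb E\,[\phi(h)-\phi(h')]^2 .
$$

For inputs at distance $D\in[0,1]$, the infinite-width kernel recursion reads

$$
\begin{aligned}
K_0&=\sigma_{w,\rm in}^2+\sigma_{b,\rm in}^2,& K_{l+1}&=K_l+\rho^2[\sigma_w^2V(K_l)+\sigma_b^2],\\
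R_0&=\sigma_{w,\rm in}^2D,& R_{l+1}&=R_l+\rho^2\sigma_w^2\,g(K_l,R_l).
\end{aligned}\tag{3}
$$

It predicts the feature distance $G(D)=g(K_L,R_L)$.

Gaussian integration by parts gives $g':=\partial_Rg=\mathbb E\,\phi'(h)\phi'(h')>0$. Since $g(K,K)=V(K)$, we have $R_l\le K_l$. The derivative

$$
G'(D)=\sigma_{w,\rm in}^2\,g'(K_L,R_L)\prod_{l<L}\big[1+\rho^2\sigma_w^2\,g'(K_l,R_l)\big]\tag{4}
$$

is, up to a constant factor, the off-diagonal output response $\chi^{\rm out}_{\alpha\beta}$ of [5]. We write $\chi_\perp=G'(1)$ for orthogonal inputs and $\chi_\parallel=G'(0)$ for the limit of coinciding inputs.

By the Hermite expansion, each covariance $K_l-R_l$ and the output covariance are power series in $1-D$ with nonnegative coefficients. Hence

$$
G(D)=\sum_{k\ge1}c_k\,[1-(1-D)^k],\qquad c_k\ge0,\qquad\sum_kc_k\le1 .\tag{5}
$$

In particular, $G$ is increasing and concave.

Two constants describe large $\tau$:

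$$
A=\frac{2\sigma_w^2\int\phi'(h)^2\,dh}{\sqrt{2\pi(\sigma_w^2+\sigma_b^2)}},\qquad G_\infty=\frac2\pi\arccos(1-u_*).\tag{6}
$$

Here $u_*$ is the unique solution in $(0,1]$ of $\sigma_w^2\frac2\pi\arccos(1-u)=(\sigma_w^2+\sigma_b^2)u$. For $\sigma_b=0$ one has $G_\infty=1$.

**Lemma 1.** *The following hold uniformly in $L$, $\rho\le1$ and $D\in(0,1]$.*

*(a) For each $D_0>0$ there is a $u_0>0$ such that $R_l\ge u_0K_l$ for all $l$ and all $D\ge D_0$. Moreover, $K_l\asymp1+\rho^2l$ and $\chi_\parallel\ge G(1)\ge c$.*

*(b) $G(1)\to G_\infty$ as $\tau\to\infty$.*

*(c) $e^{-CR_L}\chi_\parallel D\le G(D)\le\chi_\parallel D$, and $R_L\le C\sqrt{1+\tau}\,\chi_\parallel D$.*

*(d) $DG'(D)/G(D)\le CR_L^{-c}$.*

*(e) $\ln\chi_\parallel=A\sqrt\tau+O(\ln(2+\tau))$.*

The proof is in Appendix A. For tanh at fixed $\rho$, parts (b) and (e) go back to Yang and Schoenholz [7].

### B. Kernel concentration is uniform in depth

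**Proposition 1.** *For each $D\in(0,1]$ and $\eta>0$ there are $\kappa,c,C>0$ with the following property. For all $d$, $N$, admissible $(L,\rho)$ and fixed inputs $x,x'$,*

$$
\begin{aligned}
\hat D\ge D&\ \Longrightarrow\ \mathbb P\big(\hat G<G(D)-\eta\big)\le Ce^{-cN},\\
\hat D\le D+\kappa&\ \Longrightarrow\ \mathbb P\big(\hat G>G(D)+\eta\big)\le Ce^{-cN}.
\end{aligned}\tag{7}
$$

The proof is in Appendix B. The bound concerns one fixed pair of inputs, whereas a decoder searches the whole sphere with knowledge of the weights. One pair nevertheless suffices. The output carries only $O(d)$ nats, which is too little for two posterior samples to realize an event of probability $e^{-cN}$ when $N\gg d$.

### C. A scalar action yields information and reconstruction error

Define the action

$$
\mathcal S(D)=\frac12\,(D-1-\ln D)+\frac\beta2\ln\big[1+s\,G(D)\big],\qquad 0<D\le1 .\tag{8}
$$

The next result applies to general architectures. Consider a sequence, with $d\to\infty$, of random maps $\Phi$ from the sphere into a Euclidean unit ball, independent of $x$. Let $G:[0,1]\to[0,1]$ be concave and nondecreasing with $G(0)=0$; a jump at $0$ is allowed.

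We say that the sequence *has a concentrating kernel* $G$ if, for each $D\in(0,1]$ and $\eta>0$, there is a $\kappa>0$ such that (7) holds with $Ce^{-cN}$ replaced by $e^{-\omega_d}$, where $\omega_d/d\to\infty$. Its *Gaussian readout* is

$$
y_\mu=\sqrt s\,w_\mu\cdot\Phi(x)+z_\mu,\qquad\mu\le\beta d,\tag{9}
$$

with independent standard Gaussian $w_\mu$ and $z_\mu$. The observer knows $\Phi$ and the $w_\mu$. Network (1) takes this form after subtracting $b^{\rm out}$ and rescaling.

**Proposition 2.** *Let a sequence have a concentrating kernel $G$ and a Gaussian readout. Let $D_-$ and $D_+$ be the smallest and largest minimizers of $\mathcal S$. Then $i\to\min\mathcal S$, and all limit points of mmse lie in $[D_-,D_+]$.*

The proof is in Appendix C. Write $\mathcal M_\epsilon=\{D:\mathcal S(D)\le\min\mathcal S+\epsilon\}$ for the set of near-minimizers.

**Theorem 1.** *Fix $\beta,s,\epsilon>0$ and take $G$ from (3). For large networks,*

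$$
|i-\min\mathcal S|\le\epsilon,\qquad \min\mathcal M_\epsilon\le{\rm mmse}\le\max\mathcal M_\epsilon .
$$

*Proof.* Suppose that the claim fails along a sequence of admissible networks with $d\to\infty$ and $N/d\to\infty$. By (5), their functions $G$ converge along a subsequence, locally uniformly on $(0,1]$. By Proposition 1, the limit is a concentrating kernel for this subsequence.

Since $\mathcal S(1)\le\frac\beta2\ln(1+s)$, all sets $\mathcal M_\epsilon$ lie in a fixed interval $[D_0,1]$ with $D_0>0$. The actions converge uniformly on compact subsets of $(0,1]$. Their minima therefore converge, and $\mathcal M_\epsilon$ eventually contains fixed neighborhoods in $(0,1]$ of the limiting $D_-$ and $D_+$. This contradicts Proposition 2. ∎

## III. SIGNAL RECOVERY AND OPTIMAL SCALING

The response function enters through the stationarity condition of (8),

$$
1-D=q(D),\qquad q(D):=\beta\,\frac{s\,D\,G'(D)}{1+s\,G(D)} .\tag{10}
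$$

Near-minimizers obey a one-sided version:

$$
D\in\mathcal M_\epsilon\ \Longrightarrow\ 1-D\le q(D)+2\sqrt\epsilon\le C\beta R_L^{-c}+2\sqrt\epsilon .\tag{11}
$$

To see this, suppose that $t=1-D-q(D)$ is positive. Then $D(1+t)\le1$, and concavity of $\ln(1+sG)$ gives

$$
2\mathcal S(D(1+t))-2\mathcal S(D)\le Dt-\ln(1+t)+qt\le-t^2/2 .
$$

So $t^2\le4\epsilon$. The second inequality in (11) is Lemma 1(d).

### A. Depth scaling is necessary at every noise level

**Corollary 1.** *Fix $\beta,s>0$. There are $c,C>0$ such that, for each $\epsilon>0$, large networks satisfy*

$$
1-{\rm mmse}\le C(1+\rho^2L)^{-c}+\epsilon,\qquad i\ge c,\qquad\rho^*\le C/\sqrt L .
$$

*Proof.* Every $D\in\mathcal M_1$ is at least some $D_0(\beta,s)>0$. Lemma 1(a) then gives $R_L\ge c(1+\tau)$ and $G(D)\ge c$. The first two claims follow from (11), (8) and Theorem 1.

At $\rho=0$ the action does not depend on $L$ and has $\mathcal S'(1)>0$. Hence $\rho=0$ achieves ${\rm mmse}\le1-c'$ for some $c'>0$. The first claim with $\epsilon=c'/2$ now bounds $(\rho^*)^2L$. ∎

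### B. At strong noise the maximum of the response is optimal

**Theorem 2.** *Fix $\beta>0$. There are $s_0,C>0$ such that, for each $s\le s_0$, large networks satisfy*

$$
|1-{\rm mmse}-\beta s\,\chi_\perp|\le Cs^2 .\tag{12}
$$

*Suppose in addition that $\phi={\rm erf}$, that $\sigma_{b,\rm in}=\sigma_b=0$, and that*

$$
K_0<K^*:=\frac{\sin1}{2(1-\sin1)}\approx2.654 .
$$

*Then, for each $\epsilon>0$, all sufficiently small $s$ and all sufficiently large $L$, every optimal scaling of a large network satisfies*

$$
\Big|(\rho^*)^2L-\frac{\pi}{2\sigma_w^2}\int_{K_0}^{K^*}\frac{dK}{\arcsin\frac{2K}{1+2K}}\Big|\le\epsilon .\tag{13}
$$

*Proof.* Apply Theorem 1 with tolerance $s^4$. For small $s$ we have $\mathcal M_{s^4}\subset[\frac12,1]$. On this interval (5) gives $|G'|\le1$ and $|G''|\le3$, so $\mathcal S''\ge\frac14$. Thus $\mathcal M_{s^4}$ lies within $O(s^2)$ of the unique minimizer. That minimizer solves (10), so $1-D=\beta sG'(1)+O(s^2)$. This proves (12).

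For erf without biases and $D=1$, we have $R_l=K_l$ and

$$
V(K)=\frac2\pi\arcsin\frac{2K}{1+2K},\qquad g'(K,K)=\frac4{\pi(1+2K)} .
$$

Equations (3) and (4) are Euler schemes with step $\tau/L$. As $L\to\infty$ they converge, locally uniformly in $\tau$, to the solution of

$$
\frac{dK}{d\tau}=\sigma_w^2V(K),\qquad\frac{d\ln\chi_\perp}{d\tau}=\frac{2\sigma_w^2}{1+2K}\Big[\frac2\pi-V(K)\Big].
$$

The bracket changes sign exactly once, at $K=K^*$. So the limiting $\chi_\perp$ has a unique maximum, located at the value of $\tau$ given in (13). By Lemma 1(a,d), $\chi_\perp\le C(1+\tau)^{-c}$ for every $L$, which excludes large $\tau$. Finally, by (12), an optimal scaling maximizes $\chi_\perp$ up to $O(s)$. This proves (13). ∎

The optimal variance $K^*$ of the last hidden layer is thus independent of the weight variances. For the values $K_0=0.05$ and $\sigma_w^2=1.25$ used in [5], but without biases, (13) evaluates to $\rho^*\approx2.3/\sqrt L$.

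### C. At weak noise the optimum lies at a discontinuous transition

For $\beta>1$ define

$$
C_\beta=\frac1e\Big(1-\frac1\beta\Big)^{-\beta},\qquad\chi_c=\frac{(sG_\infty)^\beta}{(\beta-1)\,C_\beta\,s}.\tag{14}
$$

**Theorem 3.** *Fix $\beta>1$ and $\epsilon\in(0,1)$. For each sufficiently large $s$, large networks have the following properties.*

*(i) If $\chi_\parallel\le(1-\epsilon)\chi_c$, then $|(\beta-1)\,s\,\chi_\parallel\,{\rm mmse}-1|\le\epsilon$.*

*(ii) If $\chi_\parallel\ge(1+\epsilon)\chi_c$, then ${\rm mmse}\ge1-\epsilon$.*

*(iii) In all cases,*

$$
\Big|\,i-\frac\beta2\ln(sG_\infty)-\frac12\min\Big\{0,\ln\frac{\chi_\parallel}{\chi_c}\Big\}\Big|\le\epsilon .
$$

*(iv) If $L\ge C(\ln s)^2$, then every optimal scaling has $|\chi_\parallel/\chi_c-1|\le\epsilon$ and satisfies*

$$
\Big|\frac{{\rm mmse}(\rho^*)}{C_\beta\,(sG_\infty)^{-\beta}}-1\Big|\le\epsilon,\qquad
\rho^*=\frac{(\beta-1)\ln s+O(\ln\ln s)}{A\,\sqrt L}.\tag{15}
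$$

*The constant $C$ and the implied constant do not depend on $s$.*

*Proof.* We apply Theorem 1 with tolerance $1/s$. Consider any sequence with $s\to\infty$, arbitrary $L$ and $\rho\le1$, and points $D\in\mathcal M_{1/s}$.

*Upper bound on the action.* The function $\psi(t)=\beta\ln(1+t)-\ln t-1$ has its unique minimum at $t^*=1/(\beta-1)$, with value $\ln[(\beta-1)C_\beta]$. Put $\mathcal C=\beta\ln(sG_\infty)$. By (14),

$$
\ln(s\chi_\parallel)+\psi(t^*)=\mathcal C+\ln(\chi_\parallel/\chi_c).\tag{16}
$$

The trial point $t^*/(s\chi_\parallel)$ tends to $0$ by Lemma 1(a). By Lemma 1(c), the value of $2\mathcal S$ there is at most (16) plus $o(1)$.

Along any subsequence with $\chi_\parallel\ge\chi_c$, Lemma 1(e) forces $\tau\to\infty$. Lemma 1(b) then gives $2\mathcal S(1)=\mathcal C+o(1)$. The two trial points together yield

$$
2\mathcal S(D)\le\mathcal C+\min\{0,\ln(\chi_\parallel/\chi_c)\}+o(1).\tag{17}
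$$

Pass to a subsequence on which $R_L$, evaluated at $D$, either diverges or stays bounded.

*Case 1: $R_L\to\infty$.* Then $\tau\to\infty$, and (11) gives $D\to1$. Since $DG(1)\le G(D)\le G(1)$, we obtain $2\mathcal S(D)=\mathcal C+o(1)$. By (17), this requires $\chi_\parallel\ge(1-o(1))\chi_c$.

*Case 2: $R_L$ is bounded.* Put $t=s\chi_\parallel D$. Lemma 1(c) gives

$$
2\mathcal S(D)\ge\ln(s\chi_\parallel)+\beta\ln(1+ct)-\ln t-1 .
$$

As $\beta>1$, the terms in $t$ are bounded below and diverge at $0$ and at $\infty$. Comparison with (16) and (17) shows that $t$ stays in a compact subset of $(0,\infty)$ and that $\chi_\parallel=O(\chi_c)$.

Lemma 1(e) now gives $\sqrt\tau=O(\ln s)$. Lemma 1(c) then gives $R_L=O(s^{-1}\ln s)$ and hence $sG(D)=t+o(1)$. It follows that

$$
2\mathcal S(D)=\ln(s\chi_\parallel)+\psi(t)+o(1).
$$

By (16) and (17), this requires $t\to t^*$ and $\chi_\parallel\le(1+o(1))\chi_c$.

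*Conclusion.* Under the hypothesis of (i) only Case 2 can occur, and under that of (ii) only Case 1. In both cases (17) is an equality up to $o(1)$. Theorem 1 now gives (i)–(iii). The two cases also show that, for every scaling,

$$
{\rm mmse}\ge\frac{1-o(1)}{(\beta-1)\,s\,\min\{\chi_\parallel,\chi_c\}} .\tag{18}
$$

For (iv), take a small $\epsilon'>0$. The response $\chi_\parallel$ is continuous in $\rho$ and is a fixed constant at $\rho=0$. If $L\ge C(\ln s)^2$ and $\Lambda$ is large, Lemma 1(e) shows that some admissible $\rho$ has $\chi_\parallel=(1-\epsilon')\chi_c$. By (i), its error is $1+O(\epsilon')$ times

$$
\frac1{(\beta-1)s\chi_c}=C_\beta(sG_\infty)^{-\beta}.
$$

Together with (18) and (ii), this determines the optimal error and forces $\chi_\parallel/\chi_c=1+O(\epsilon')$ at every optimum. Finally, $\ln\chi_c=(\beta-1)\ln s+O(1)$, so Lemma 1(e) gives the formula for $\rho^*$. ∎

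Below the threshold, the error is $s^{-1}e^{-A\rho\sqrt L}$ up to powers of $2+\rho^2L$. The residual layers stretch small input differences and lift them above the output noise.

The features are bounded, so stretching also folds the input sphere. At $\chi_\parallel=\chi_c$, the many distant inputs that happen to explain $y$ begin to outweigh the neighborhood of the true input. By (iii), the mutual information does not drop at this point. For $\sigma_b=0$ it remains at the capacity of the channel, up to $\epsilon$. Over-scaling thus destroys the ability to locate the input without reducing the information carried by the output.

### D. Comparison with other encoders

Consider any encoder that is independent of $x$ and has mean power at most $\sigma_{w,\rm out}^2$ per output. Network (1) meets this constraint after its output bias is subtracted. Shannon's bound [8] states that

$$
\liminf_{d\to\infty}{\rm mmse}\ge(1+s)^{-\beta}.\tag{19}
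$$

For spherical inputs it can be checked with the Gaussian side observation $Y_r$ of Appendix C. Conditionally on the encoder, the Gaussian maximum-entropy bound and (C4) give

$$
\frac\beta2\ln(1+s)\ge i\ge\frac{I(x;Y_r)-I(x;Y_r\mid y)}d\ge\frac12\ln\frac{1+r}{1+r\,{\rm mmse}}-o(1).
$$

Letting $d\to\infty$ and then $r\to\infty$ proves (19).

**Theorem 4.** *Fix $\beta>1$. Below, $o(1)$ refers to $s\to\infty$.*

*(i) For $\sigma_b=0$ and $L\ge C(\ln s)^2$, the error of a large, optimally scaled ResNet is $C_\beta+o(1)$ times Shannon's bound (19).*

*(ii) Every sequence of feature maps with a concentrating kernel and a Gaussian readout satisfies*

$$
\liminf_{d\to\infty}{\rm mmse}\ge(C_\beta-o(1))(1+s)^{-\beta}.
$$

*This bound is uniform over kernels, which may be tuned to $s$.*

*Proof.* Part (i) is (15) with $G_\infty=1$.

For (ii), Proposition 2 bounds the limiting error below by $D=D_-$. We may assume $D\le C_\beta(1+s)^{-\beta}$, so that $D=o(1)$ is an interior minimizer. The action is a smooth function plus a concave one, so it is differentiable at such a point and (10) holds.

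Concavity gives $DG'(D)\le G(D)$. Hence (10) implies $1+sG(D)\ge[1-(1-D)/\beta]^{-1}$. Inserting this into $2\mathcal S(D)\le2\mathcal S(1)\le\beta\ln(1+s)$ yields

$$
D\ge e^{D-1}\Big(1-\frac{1-D}\beta\Big)^{-\beta}(1+s)^{-\beta}=(C_\beta-o(1))(1+s)^{-\beta}.\qquad∎
$$

The factor $C_\beta$ decreases from $4/e\approx1.47$ at $\beta=2$ to $1$ as $\beta\to\infty$. It depends on neither the activation nor the weight variances.

## IV. DISCUSSION

The action (8) turns the response function into a statement about recoverable signal. At strong noise, only the response at orthogonal inputs matters, and the rule of Fischer et al. [5] to maximize it is asymptotically correct. At weak noise and $\beta>1$, the relevant quantity is the response at coinciding inputs, which should be raised to just below $\chi_c$. Both regimes lead to the $1/\sqrt L$ law, with different prefactors. In the second regime, without residual biases, tuning this one parameter of an untrained ResNet asymptotically matches the best of all architectures with a concentrating kernel and a Gaussian readout.

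*Limitations.* The results describe networks at initialization and make no claim about training or generalization. The observer knows the weights and has unlimited computing power. The required ratio $N/d$ depends on the noise level, and we do not quantify it. The explicit optima are asymptotic in the noise level. Between the two regimes, the optimum must be found from the action (8).

*Related works.* The mutual information of random feed-forward networks at fixed depth was studied by Gabrié et al. [9] and determined for any fixed number of layers by Chen and Xia [10]. These results allow arbitrary ratios of the layer widths, but not a depth that grows with the width. Hayou and Yang [11] and Hayou [12] prove depth-uniform kernel convergence for ReLU ResNets when the sum of squared scalings stays bounded. The optimum (15) leaves every such bounded range as $s$ grows. Worst-case recovery from random ReLU networks is studied in [13].

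Encoding by Gaussian random fields was analyzed with the replica method by Fyodorov [14] and by Bereyhi et al. [15]. The latter predict the analogue of (8) for binary inputs, together with first-order transitions. The threshold effect of nonlinear modulation goes back to Shannon [8], and chaotic maps were proposed as analog codes by Chen and Wornell [16]. To our knowledge, the depth-uniform validity of (8) for ResNets, the optimal scalings (13) and (15), and Theorem 4 are new.

Appendix C builds on three known ideas. Adding measurements one at a time is due to Reeves and Pfister [17]. The Gaussianity of random projections goes back to Diaconis and Freedman [18]. The Hamilton–Jacobi view of inference is due to Mourrat [19]; we use it through a monotone difference scheme, as in [20].

*Outlook.* It is open whether an efficient decoder can approach the error (15), or whether the competing minimum of the action near $D=1$ prevents this. It would also be useful to know how the optimum changes when $N/d$ stays fixed as the noise vanishes.

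## APPENDIX A: KERNEL RECURSION

We prove Lemma 1. Let $\gamma(K,u)=g(K,uK)$. The Hermite expansion gives

$$
\gamma(K,u)=\sum_{k\ge1}a_k(K)\,[1-(1-u)^k],
$$

where the $a_k(K)$ are the squared Hermite coefficients of $\phi(\sqrt K\,\cdot)$. As an element of Gaussian $L^2$, this function is continuous in $K\in[K_0,\infty]$, with the sign function at $K=\infty$.

Hence $\gamma$ is continuous on the compact set $[K_0,\infty]\times[0,2]$, and $\partial_u\gamma$ is continuous for $0<u<2$. Moreover, $\gamma(K,\cdot)$ is strictly concave on $[0,1]$, and $\gamma(\infty,u)=\frac2\pi\arccos(1-u)$.

**(a)** Since $V(K_0)\le V(K_l)\le1$, we have $K_l\asymp1+\rho^2l$. The ratio $u_l=R_l/K_l$ obeys

$$
u_{l+1}=u_l+\frac{\rho^2}{K_{l+1}}f(K_l,u_l),\qquad f(K,u)=\sigma_w^2\gamma(K,u)-u\,[\sigma_w^2V(K)+\sigma_b^2].\tag{A1}
$$

Because $\gamma(\infty,u)\ge c\sqrt u$, there are $u_1\in(0,1)$ and $K'$ such that $f(K,u_1)\ge0$ for $K\ge K'$. By concavity, the same holds for all $u\le u_1$.

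Since $R_{l+1}$ increases with $R_l$, an inequality $R_l\ge u_0K_l$ with $u_0\le u_1$ propagates to the next layer once $K_l\ge K'$. Up to and including the first such layer, $K_l\le C$ and $R_l\ge\sigma_{w,\rm in}^2D_0$. So a small $u_0$ works for all layers. Finally, $\chi_\parallel\ge G(1)\ge\min_K\gamma(K,u_0)>0$.

**(b)** As $\rho^2l\to\infty$, $f(K_l,\cdot)$ converges uniformly to $f(\infty,\cdot)$. The limit is positive on $(0,u_*)$ and negative on $(u_*,1]$. The steps $\rho^2/K_{l+1}$ in (A1) tend to zero, and their sum diverges like $\ln(\rho^2l)$, uniformly in $\rho\le1$. Since $u_l\in[u_0,1]$, the sequence enters any neighborhood of $u_*$ and stays there, after a time $\rho^2l$ bounded independently of $\rho$. Thus $G(1)=\gamma(K_L,u_L)\to G_\infty$.

**(c)** We suppress the argument $K$. The Hermite expansion of $\phi'$ gives

$$
g'(0)-g'(R)=\tfrac12\mathbb E[\phi'(h)-\phi'(h')]^2\le R\,\mathbb E\,\phi''(h)^2\le CR\,g'(0).
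$$

The last step uses $\mathbb E\phi''^2\le CK^{-1/2}$ and $g'(0)=\mathbb E\phi'^2\ge cK^{-1/2}$. Integrating up to $\min\{R,1/C\}$ and using monotonicity of $g$, we find

$$
g'(0)R\le(1+C_1R)\,g(R).\tag{A2}
$$

Put $\alpha_l=\rho^2\sigma_w^2g'(K_l,0)$. By (A2),

$$
(1+\alpha_l)R_l-R_{l+1}\le C_1R_l(R_{l+1}-R_l),
$$

so $(1+\alpha_l)R_l/R_{l+1}\le e^{C_1(R_{l+1}-R_l)}$. Multiply over $l$ and apply (A2) once more in the last layer. This gives $\chi_\parallel D\le e^{2C_1R_L}G(D)$.

Concavity gives $G(D)\le\chi_\parallel D$ and

$$
R_L\le R_0\prod_{l<L}(1+\alpha_l)=\frac{\chi_\parallel D}{g'(K_L,0)}\le C\sqrt{1+\tau}\,\chi_\parallel D .
$$

**(d)** The pair $(h,h')$ has density

$$
\frac1{2\pi\sqrt{R(2K-R)}}\exp\Big[-\frac{(h-h')^2}{4R}-\frac{(h+h')^2}{4(2K-R)}\Big].
$$

Since $\int\phi'=2$, it follows that $\frac\pi2\sqrt{R(2K-R)}\,g'(R)\to1$ as $R\to\infty$, uniformly in $K\ge R$.

As $\sqrt{4/3}>1.1$, there is an $R'$ with $g'(R/2)\ge1.1\,g'(R)$ for $R'\le R\le K$. By concavity, $g(R)\ge1.05\,Rg'(R)$ in this range. Now write

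$$
\frac{DG'(D)}{G(D)}=\frac{R_L\,g'(K_L,R_L)}{g(K_L,R_L)}\prod_{l<L}\frac{R_l\,[1+\rho^2\sigma_w^2g'(K_l,R_l)]}{R_{l+1}} .
$$

Every factor is at most $1$. If $R_l\ge R'$, the $l$-th factor is at most $1-\frac1{21}(1-R_l/R_{l+1})$. This is at most $(R_l/R_{l+1})^c$, because $R_{l+1}/R_l\le1+\alpha_l\le C$. The first layer with $R_l\ge R'$ has $R_l\le C$, so the product telescopes to $CR_L^{-c}$. For $R_L<R'$ the claim is trivial.

**(e)** Put $t=\rho^2l$. Since $V(K)=1-O(K^{-1/2})$,

$$
K_l=(\sigma_w^2+\sigma_b^2)(1+t)+O(\sqrt{1+t}).
$$

Also $g'(K,0)=(2\pi K)^{-1/2}\int\phi'^2+O(K^{-3/2})$. Therefore

$$
\ln(1+\alpha_l)=\rho^2\Big[\frac A{2\sqrt{1+t}}+O\Big(\frac1{1+t}\Big)\Big].
$$

Summing over $l<L$ and using (4) proves (e). ∎

## APPENDIX B: CONCENTRATION AT FINITE WIDTH

We prove Proposition 1. Let $X_i^l=(h_i^{(l)}(x),h_i^{(l)}(x'))\in\mathbb R^2$, and let $\hat{\mathbf K}_0$ be the covariance of $X_i^0$. Define the $2\times2$ matrices

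$$
\hat F_l=\frac1N\sum_i\phi(X_i^l)\phi(X_i^l)^{\mathsf T},\qquad
\hat{\mathbf K}_{l+1}=\hat{\mathbf K}_l+\rho^2(\sigma_w^2\hat F_l+\sigma_b^2\mathbf 1\mathbf 1^{\mathsf T}).
$$

Given the layers up to $l$, the increments $X_i^{l+1}-X_i^l$ are independent with law $\mathcal N(0,\hat{\mathbf K}_{l+1}-\hat{\mathbf K}_l)$.

Write $P_{\mathbf K}f(X)=\mathbb Ef(X+\zeta)$ and $F(\mathbf K)=\mathbb E\,\phi(\zeta)\phi(\zeta)^{\mathsf T}$, where $\zeta\sim\mathcal N(0,\mathbf K)$.

### One bound for all layers

Fix $\mathbf K\succeq0$ and a function $f$ with $|f|\le1$. The process

$$
\mathbb 1\{\hat{\mathbf K}_l\preceq\mathbf K\}\prod_{i=1}^N\big(P_{\mathbf K-\hat{\mathbf K}_l}\,e^{\lambda f}\big)(X_i^l)
$$

is a nonnegative supermartingale. This follows from conditional independence, the semigroup property of $P$, and the fact that $\hat{\mathbf K}_{l+1}\succeq\hat{\mathbf K}_l$ is determined by the layers up to $l$.

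By Hoeffding's lemma, its initial mean is at most $\exp[N(\lambda P_{\mathbf K}f(0)+\lambda^2/2)]$. Take $\lambda=\pm\delta$ with $\delta\in(0,1)$. Jensen's inequality and the maximal inequality show that, outside an event of probability $2e^{-N\delta^2/2}$,

$$
\Big|\frac1N\sum_iP_{\mathbf K-\hat{\mathbf K}_l}f(X_i^l)-P_{\mathbf K}f(0)\Big|\le\delta\quad\text{for all }l\text{ with }\hat{\mathbf K}_l\preceq\mathbf K.\tag{B1}
$$

### Removing the smoothing

There are at most $CN$ scales $k=2^jK_0\le K_L$ with $j\ge0$, because $\tau\le e^N$. For each scale, choose $C(\delta)$ matrices such that every $\mathbf K'\succeq0$ with diagonal in $[k/2,4k]$ satisfies $0\preceq\mathbf K-\mathbf K'\preceq\delta^4k\,\mathrm{Id}$ for one of the chosen $\mathbf K$.

Impose (B1) for all these matrices and for the functions

$$
f=\phi(X_a)\phi(X_b),\qquad f=\mathbb 1\{|X_a|\le2\delta\sqrt k\},\qquad a,b\in\{1,2\}.
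$$

This fails with probability at most $C(\delta)Ne^{-N\delta^2/2}$. We work on the complementary event.

Suppose that $k\le K_l<2k$ and that the diagonal of $\hat{\mathbf K}_l$ lies in $[K_l/2,2K_l]$. Take the matrix $\mathbf K$ chosen for $\hat{\mathbf K}_l$.

For the indicator function, $P_{\mathbf K}f(0)\le C\delta$, while $P_{\mathbf K-\hat{\mathbf K}_l}f\ge\frac12$ on $\{|X_a|\le\delta\sqrt k\}$. So at most a fraction $C\delta$ of the neurons have a coordinate of modulus below $\delta\sqrt k$.

For all other neurons, the elementary bound $|\phi(h+\zeta)-\phi(h)|\le C|\zeta|/|h|$ shows that smoothing changes $\phi(X_a)\phi(X_b)$ by at most $C\delta$. The same reasoning for the law $\mathcal N(0,\hat{\mathbf K}_l)$ gives $\|F(\mathbf K)-F(\hat{\mathbf K}_l)\|\le C\delta$. Hence

$$
\|\hat F_l-F(\hat{\mathbf K}_l)\|\le C\delta .\tag{B2}
$$

The Gaussian estimate also gives a continuity bound. If two covariance matrices have diagonals in $[k/2,4k]$ and differ by at most $\vartheta k$, their values of $F$ differ by at most $C\vartheta^{1/4}$. To see this, compare both with the first matrix plus $\vartheta k\,\mathrm{Id}$.

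### Errors do not accumulate

Fix $\vartheta\in(0,\frac12)$. The function $V$ is increasing, and $V(K)/K$ is strictly decreasing because $\phi$ is bounded and concave on $[0,\infty)$. So both functions

$$
\pm\big[(1\pm\vartheta)V(K)-V((1\pm\vartheta)K)\big]
$$

have a positive minimum on $[K_0,\infty]$. Choose $C\delta$ below these minima. Induction with (B2) then keeps both diagonal entries of $\hat{\mathbf K}_l$ between $(1-\vartheta)K_l$ and $(1+\vartheta)K_l$, for all $l\le L$.

Next put $\hat R_l=\frac12\operatorname{tr}\hat{\mathbf K}_l-(\hat{\mathbf K}_l)_{12}$ and $\hat G_l=\frac12\operatorname{tr}\hat F_l-(\hat F_l)_{12}$. Then

$$
\hat R_0=\sigma_{w,\rm in}^2\hat D,\qquad\hat R_{l+1}=\hat R_l+\rho^2\sigma_w^2\hat G_l,\qquad\hat G_L=\hat G .
$$

By (B2) and the continuity bound,

$$
\big|\hat G_l-g(K_l,\min\{\hat R_l,2K_l\})\big|\le C(\delta+\vartheta^{1/4}).\tag{B3}
$$

The ratio $\gamma(K,u)/u$ is strictly decreasing on $(0,1]$ and has negative derivative at $u=1$. By compactness, we may assume $\eta$ so small that the ratio is strictly decreasing on $(0,1+\eta]$ for every $K$.

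Take $u_0$ from Lemma 1(a) with $D_0=D$. Then both functions

$$
\pm\big[(1\pm\eta)\gamma(K,u)-\gamma(K,(1\pm\eta)u)\big]
$$

have a positive minimum on $[K_0,\infty]\times[u_0,1]$. Choose $\vartheta$, and then $\delta$, so that the error in (B3) is below these minima. Since $g$ increases in $R$,

$$
\hat R_l\le(1+\eta)R_l\ \Longrightarrow\ \hat G_l\le(1+\eta)\,g(K_l,R_l)\ \Longrightarrow\ \hat R_{l+1}\le(1+\eta)R_{l+1}.
$$

The same implications hold with $\ge$ and $1-\eta$. Start the two inductions at $l=0$ with $\kappa=\eta D$. Since $G\le1$, this proves (7). ∎

## APPENDIX C: DERIVATION OF THE ACTION

We prove Proposition 2.

### Enlarged observation model

Extend (9) to all $\mu\ge1$, and add a side observation $Y_r=rx+B_r$, where $B$ is a Brownian motion in $\mathbb R^d$. Let $\mathcal F_{m,r}$ be generated by $\Phi$, $(w_\mu,y_\mu)_{\mu\le m}$ and $(Y_t)_{t\le r}$.

Brackets $\langle\cdot\rangle$ average over independent samples $x,x'$ from the posterior given $\mathcal F_{m,r}$. Define

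$$
D_{m,r}=\langle\hat D\rangle=1-|\langle x\rangle|^2/d,\qquad v_{m,r}=\langle\hat G\rangle,\qquad H(D)=\tfrac12\ln[1+sG(D)].
$$

The function $H$ is concave and nondecreasing on $[0,1]$, and we set $H=0$ for $D\le0$. Throughout, $m/d$ and $r$ stay in a bounded range, on which error terms are uniform. Constants may depend on $s$ and on this range.

The random variable

$$
\iota_{m,r}=\frac r2-\frac m{2d}-\frac1d\ln\int\pi(dx')\exp\Big[x'\!\cdot Y_r-\frac{rd}2-\frac12\sum_{\mu\le m}\big(y_\mu-\sqrt s\,w_\mu\!\cdot\Phi(x')\big)^2\Big]\tag{C1}
$$

has mean $I(x;\mathcal F_{m,r})/d$.

Let $p$ be the density of $y_{m+1}$ given $\mathcal F_{m,r}$ and $w_{m+1}$. Let $J_{m,r}$ be its entropy, averaged over $w_{m+1}$, minus $\frac12\ln2\pi e$. Then $0\le J_{m,r}\le\frac12\ln(1+s)$, and

$$
\iota_{m,r'}-\iota_{m,r}=\frac12\int_r^{r'}D_{m,t}\,dt+O_{L^2}(d^{-1/2}),\tag{C2}
$$

$$
\iota_{m',r}-\iota_{m,r}=\frac1d\sum_{k=m}^{m'-1}J_{k,r}+O_{L^2}(d^{-1/2}).\tag{C3}
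$$

Both error terms have mean zero.

Equation (C2) is Itô's formula. Its error is $-d^{-1}\int\langle x\rangle\cdot d\tilde B$, where $d\tilde B=dY-\langle x\rangle dt$ is the innovation Brownian motion.

The error in (C3) is $1/d$ times the sum of the conditionally centered variables $-\ln p(y_{k+1})$. These martingale differences have bounded variance, because by Jensen's inequality

$$
0\le-\ln p(y_{k+1})-\tfrac12\ln2\pi\le\tfrac12\big\langle(y_{k+1}-\sqrt s\,w_{k+1}\cdot\Phi(x'))^2\big\rangle .
$$

In particular, $\iota_{m,r}$ is bounded in $L^2$.

For $m=0$ we have $|Y_r|^2/d\to r^2+r$. Laplace's method on the sphere gives, in probability,

$$
\iota_{0,r}\to r-\max_{|t|<1}\Big[t\sqrt{r^2+r}+\tfrac12\ln(1-t^2)\Big]=\tfrac12\ln(1+r).\tag{C4}
$$

### Information gained from one output

By the chain rule,

$$
\mathbb EJ_{m,r}-\mathbb EJ_{m+1,r}=I(y_{m+1};y_{m+2}\mid\mathcal F_{m,r},w_{m+1},w_{m+2})\ge0 .
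$$

Call $(m,r)$ *regular* if this quantity is at most $d^{-1/4}$. The sum over $m$ telescopes, so for each $r$ only $O(d^{1/4})$ values of $m$ are irregular.

**Lemma 2.** *For regular $(m,r)$,*

$$
\mathbb E\,|J_{m,r}-H(D_{m,r})|=o(1).\tag{C5}
$$

*If $(m',r')$ is also regular, with $m'\ge m$ and $r'\ge r$, then*

$$
\mathbb E\,\big[H(D_{m',r'})-H(D_{m,r})\big]_+=o(1).\tag{C6}
$$

*Proof.* Write $v=v_{m,r}$ and $\xi=\Phi(x)-\langle\Phi\rangle$, so that $v=\langle|\xi|^2\rangle$.

*Step 1: feature distances concentrate under the posterior.* Let $\psi_1,\psi_2,\psi_{12}$ be the means of $e^{\mathrm iy_{m+1}}$, $e^{\mathrm iy_{m+2}}$ and their product, given $\mathcal F_{m,r},w_{m+1},w_{m+2}$. Regularity and Pinsker's inequality give $\mathbb E|\psi_{12}-\psi_1\psi_2|=o(1)$. Averaging over the two weight vectors,

$$
\mathbb E_w|\psi_{12}|^2=e^{-2}\langle e^{-2s\hat G}\rangle,\qquad\mathbb E_w|\psi_1\psi_2|^2=e^{-2}\langle e^{-s\hat G}\rangle^2 .
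$$

So the expected posterior variance of $e^{-s\hat G}$ is $o(1)$. The same then holds for $\hat G$, which lies in $[0,2]$. Averaging $\hat G$ over $x'$ alone gives $\frac12(|\xi|^2+v)$. Hence

$$
\mathbb E\langle|\hat G-v|\rangle=o(1),\qquad\mathbb E\big\langle\big||\xi|^2-v\big|\big\rangle=o(1).\tag{C7}
$$

*Step 2: the next output is nearly Gaussian.* For real $t$,

$$
\mathbb E_w\big|\langle e^{\mathrm it\,w\cdot\xi}\rangle-e^{-t^2v/2}\big|^2=\langle e^{-t^2\hat G}\rangle-2e^{-t^2v/2}\langle e^{-t^2|\xi|^2/2}\rangle+e^{-t^2v}.
$$

By (C7), the mean of this expression is at most $t^2\,o(1)$.

Center $p$, and let $f$ be its difference from the density of $\mathcal N(0,1+sv)$. Both densities contain a convolution with the standard Gaussian noise, so Plancherel's identity gives $\mathbb E\int f^2=o(1)$. Both are bounded by $1$, and $t\ln t$ is $\frac34$-Hölder on $[0,1]$. Their entropies therefore differ in mean by at most

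$$
C\,\mathbb E\!\int|f|^{3/4}\le C\Big(\mathbb E\!\int f^2\Big)^{1/8}\Big(\mathbb E\!\int(1+y^2)|f|\Big)^{1/2}\Big(\int(1+y^2)^{-4/3}\Big)^{3/8}=o(1).
$$

Thus $\mathbb E|J_{m,r}-\frac12\ln(1+sv)|=o(1)$.

*Step 3: posterior samples obey the kernel.* Let $\mathbb Q$ be the law under which $\Phi,x,x'$ are independent. The actual law of $(\Phi,x,x')$ has relative entropy

$$
I(x;x'\mid\Phi)\le I(x;\mathcal F_{m,r})\le Cd
$$

with respect to $\mathbb Q$. By data processing, every event $\mathcal E$ satisfies

$$
\mathbb P(\mathcal E)\le\frac{Cd+\ln2}{\ln(1/\mathbb Q(\mathcal E))}.\tag{C8}
$$

For small $D_0$, the volume of a spherical cap gives $\mathbb Q(\hat D\le2D_0)\le(4D_0)^{(d-1)/2}$. If $D_{m,r}\le D_0$, then $\hat D\le2D_0$ with posterior probability at least $\frac12$. So

$$
\mathbb P(D_{m,r}\le D_0)\le C/\ln(1/4D_0).\tag{C9}
$$

Fix $\eta\le\frac14$ and a finite grid in $(0,1]$ that contains $1$ and has spacing $\eta D_0$. Take a $\kappa\le\eta D_0$ for which kernel concentration holds at every grid point.

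Call a pair *typical* if $|\hat G-v|\le\eta$ and none of the deviations in (7) occurs at a grid point. By (C7) and (C8), a posterior pair is typical with probability $1-o(1)$.

The variable $\hat D\in[0,2]$ has posterior mean $D_{m,r}\le1$. So each of the events $\{\hat D\ge D_{m,r}-\kappa\}$ and $\{\hat D\le D_{m,r}+\kappa\}$ has posterior probability at least $\kappa/2$. With probability $1-o(1)$, both therefore contain a typical pair.

Since $G$ is $(2/D_0)$-Lipschitz on $[D_0/2,1]$, these two pairs show that $|v-G(D_{m,r})|\le6\eta$ whenever $D_{m,r}\ge D_0$. Letting $\eta$ and $D_0$ tend to zero and using (C9), we get

$$
\mathbb E|v-G(D_{m,r})|=o(1).\tag{C10}
$$

Together with Step 2, this proves (C5).

*Step 4: monotonicity.* The posterior mean minimizes the squared error, so $v_{m',r'}\le\mathbb E[|\xi|^2\mid\mathcal F_{m',r'}]$, with $\xi$ evaluated at the true input. By (C7), $\mathbb E[v_{m',r'}-v]_+=o(1)$. Applying (C10) at both points proves (C6). ∎

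### Upper bound on the information

For $b,r\ge0$ define

$$
\mathcal S_{b,r}(D)=\tfrac12[(1+r)D-1-\ln D]+bH(D),\qquad U(b,r)=\min_{0<D\le1}\mathcal S_{b,r}(D).
$$

Then $U(0,r)=\frac12\ln(1+r)$, $U(b,r)\le U(0,r)+bH(1)$, and $U(\beta,0)=\min\mathcal S$.

Fix $b>0$ and put $M=\lfloor bd\rfloor$. Let $D^*$ minimize $\mathcal S_{b,0}$, and set $\lambda=(1/D^*-1)/b$. Then

$$
H(D)-\tfrac\lambda2D\le H(D^*)-\tfrac\lambda2D^*\qquad(0\le D\le1).\tag{C11}
$$

For $D^*<1$ this follows from stationarity and concavity. For $D^*=1$ it follows from monotonicity.

For $\delta>0$, let $\bar I_m$ be the average of $I(x;\mathcal F_{m,r})$ over $r\in\lambda(M-m)/d+[0,\delta]$. By (C2) and (C3), $\bar I_{m+1}-\bar I_m$ is the average of $\mathbb E[J_{m,r}-\frac\lambda2D_{m,r}]$ over this interval, up to $O(1/(\delta d))$.

Irregular points contribute $O(d^{1/4}/\delta)$ to the sum over $m$. So (C4), (C5) and (C11) give

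$$
\mathbb E\,\iota_{M,0}\le\frac{\bar I_M}d\le\frac12\ln(1+\delta+\lambda b)+bH(D^*)-\frac{\lambda b}2D^*+o(1).
$$

Letting $\delta\to0$, we obtain

$$
\limsup\mathbb E\,\iota_{\lfloor bd\rfloor,0}\le U(b,0).\tag{C12}
$$

### Lower bound on the information

We compare $\iota$ with a smooth strict subsolution of $\partial_bU=H(2\partial_rU)$. Fix $\bar b>0$ and $\epsilon\in(0,1)$. Choose a multiple $\bar r$ of $\bar b$ so large that $\frac\epsilon2\ln(1+\bar r)\ge\bar bH(1)$. The smooth functions

$$
U_n(b,r)=-\frac1n\ln\int_0^1e^{-n\mathcal S_{b,r}(D)}\,dD
$$

converge to $U$ uniformly on $[0,\bar b]\times[0,\bar r]$. They satisfy $0<2\partial_rU_n<1$ and, by Jensen's inequality, $\partial_bU_n\le H(2\partial_rU_n)$.

Choose $n$ with $|U_n-U|\le\epsilon/2$, and put $\varphi=(1-\epsilon)U_n-\epsilon(1+b)$. On the sides $b=0$ and $r=\bar r$ of the rectangle,

$$
\varphi\le\tfrac12\ln(1+r)-\epsilon/2 .\tag{C13}
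$$

Concavity of $H$ and $H(0)=0$ give $\partial_b\varphi\le H(2\partial_r\varphi)-\epsilon$.

On a grid of spacing $\delta=\bar b/k$, write

$$
\nabla_b\varphi=\frac{\varphi(b,r)-\varphi(b-\delta,r)}\delta,\qquad\nabla_r\varphi=\frac{\varphi(b,r+\delta)-\varphi(b,r)}\delta .
$$

For large $k$, all grid points with $b>0$ and $r<\bar r$ satisfy

$$
\nabla_b\varphi\le H(2\nabla_r\varphi-2\delta)-\epsilon/2 .\tag{C14}
$$

For each grid value $b>0$, choose $m(b)\in[bd-\sqrt d,\,bd]$ such that $(m(b),r)$ is regular for all $r\le\bar r$ outside a set of measure $O(d^{-1/4})$. This is possible by Fubini's theorem. Put $m(0)=0$ and $\iota(b,r)=\iota_{m(b),r}$.

Let $\bar D$ be the average of $D_{m(b),t}$ over $t\in[r,r+\delta]$. By (C2), $2\nabla_r\iota=\bar D+o_{\mathbb P}(1)$.

The set of $t\in[r,r+\delta]$ with $D_{m(b),t}\ge\bar D-\delta$ has measure at least $\delta^2$. Hence, for $m\le m(b)$,

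$$
\big[H(\bar D-\delta)-H(D_{m,r})\big]_+\le\delta^{-2}\int_r^{r+\delta}\big[H(D_{m(b),t})-H(D_{m,r})\big]_+\,dt .
$$

For regular $(m,r)$, the right side has mean $o(1)$ by (C6). Summing over $m(b-\delta)\le m<m(b)$ and using (C3) and (C5), we obtain

$$
\nabla_b\iota\ge H(2\nabla_r\iota-2\delta)-o_{\mathbb P}(1).\tag{C15}
$$

We claim that $\iota\ge\varphi$ on the whole grid, with probability tending to one. By (C3) and (C4), $\iota\ge\frac12\ln(1+r)-o_{\mathbb P}(1)$. So, by (C13), a negative minimum of $\iota-\varphi$ could only occur at a point with $b>0$ and $r<\bar r$. At such a point $\nabla_b\iota\le\nabla_b\varphi$ and $\nabla_r\iota\ge\nabla_r\varphi$. As $H$ is nondecreasing, this contradicts (C14) and (C15).

Changing $m$ by $O(\sqrt d)$ changes $\iota_{m,r}$ by $o(1)$ in $L^2$. Letting $\epsilon\to0$, we conclude that

$$
\iota_{\lfloor bd\rfloor,r}\ge U(b,r)-o_{\mathbb P}(1)\tag{C16}
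$$

for every $b>0$ and every $r\ge0$ that is a rational multiple of $b$.

The $L^2$ bound transfers (C16) to expectations. Together with (C12), this shows that $\iota_{\lfloor bd\rfloor,0}\to U(b,0)$ in $L^1$. In particular, $i\to\min\mathcal S$.

### Reconstruction error

Let $M=\lfloor\beta d\rfloor$, so that ${\rm mmse}=\mathbb ED_{M,0}$. The mean $\mathbb ED_{m,r}$ is nonincreasing in $m$ and in $r$.

*Lower bound.* Let $r>0$ be a rational multiple of $\beta$, and let $D^{(r)}$ minimize $\mathcal S_{\beta,r}$. By (C2), (C12) and (C16),

$$
\frac r2\liminf{\rm mmse}\ge U(\beta,r)-U(\beta,0)\ge\frac r2D^{(r)} .
$$

As $r\to0$, every limit point of $D^{(r)}$ minimizes $\mathcal S$. Hence $\liminf{\rm mmse}\ge D_-$.

*Upper bound.* We may assume $D_+<1$. Choose $m\in[M-\sqrt d,M]$ with $(m,0)$ regular. For $b<\beta$, let $D^{[b]}$ minimize $\mathcal S_{b,0}$. By (C3), (C5) and (C6),

$$
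(\beta-b)H(D_{m,0})\le U(\beta,0)-U(b,0)+o_{\mathbb P}(1)\le(\beta-b)H(D^{[b]})+o_{\mathbb P}(1).
$$

As $b\uparrow\beta$, every limit point of $D^{[b]}$ minimizes $\mathcal S$. So $H(D_{m,0})\le H(D_+)+o_{\mathbb P}(1)$.

Stationarity gives $H'(D_+)=(1/D_+-1)/(2\beta)>0$. Since $H$ is nondecreasing, it follows that $D_{m,0}\le D_++o_{\mathbb P}(1)$. Hence $\limsup{\rm mmse}\le\limsup\mathbb ED_{m,0}\le D_+$. ∎

## REFERENCES

[1] K. He, X. Zhang, S. Ren, and J. Sun, Deep residual learning for image recognition, CVPR (2016).

[2] C. Szegedy, S. Ioffe, V. Vanhoucke, and A. Alemi, Inception-v4, Inception-ResNet and the impact of residual connections on learning, AAAI (2017).

[3] S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet, and J. Rousseau, Stable ResNet, arXiv:2010.12859.

[4] P. Marion, A. Fermanian, G. Biau, and J.-P. Vert, Scaling ResNets in the large-depth regime, arXiv:2206.06929.

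[5] K. Fischer, D. Dahmen, and M. Helias, Field theory for optimal signal propagation in ResNets, arXiv:2305.07715.

[6] S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein, Deep information propagation, ICLR (2017).

[7] G. Yang and S. S. Schoenholz, Mean field residual networks: On the edge of chaos, arXiv:1712.08969.

[8] C. E. Shannon, Communication in the presence of noise, Proc. IRE **37**, 10 (1949).

[9] M. Gabrié, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala, and L. Zdeborová, Entropy and mutual information in models of deep neural networks, arXiv:1805.09785.

[10] H.-B. Chen and J. Xia, Free energy of multi-layer generalized linear models, arXiv:2108.12615.

[11] S. Hayou and G. Yang, Width and depth limits commute in residual networks, arXiv:2302.00453.

[12] S. Hayou, Commutative width and depth scaling in deep neural networks, arXiv:2310.01683.

[13] The information cost of depth in random ReLU networks, arXiv:2612.30696.

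[14] Y. V. Fyodorov, A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise, J. Stat. Phys. **175**, 789 (2019).

[15] A. Bereyhi, B. Loureiro, F. Krzakala, R. R. Müller, and H. Schulz-Baldes, Bayesian inference with nonlinear generative models: Comments on secure learning, arXiv:2201.09986.

[16] B. Chen and G. W. Wornell, Analog error-correcting codes based on chaotic dynamical systems, IEEE Trans. Commun. **46**, 881 (1998).

[17] G. Reeves and H. D. Pfister, The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact, IEEE Trans. Inf. Theory **65**, 2252 (2019).

[18] P. Diaconis and D. Freedman, Asymptotics of graphical projection pursuit, Ann. Statist. **12**, 793 (1984).

[19] J.-C. Mourrat, Hamilton–Jacobi equations for mean-field disordered systems, Ann. H. Lebesgue **4**, 453 (2021).

[20] M. G. Crandall and P.-L. Lions, Two approximations of solutions of Hamilton–Jacobi equations, Math. Comp. **43**, 1 (1984).
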